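# A worst-case analysis of the discrete Benjamini-Hochberg procedure for independent tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete Benjamini-Hochberg procedure is known to exceed its nominal false discovery rate $\alpha$. We determine by how much, for independent $p$-values with known, finitely supported null distributions, allowing any number of true and false hypotheses. For $\alpha\le1/2$ the largest possible excess is of order $\alpha\min(1,\kappa\alpha)$. Here $\kappa$ measures how far the $p$-values are from being exact, with $\kappa=1$ for exact tests and $\kappa=2$ for mid-$p$-values. For exact tests and all sufficiently small $\alpha$, the worst-case false discovery rate is exactly $\alpha+\alpha^2/12$. Under the complete null hypothesis, explicit bounds are obtained for $\alpha\le0.05$.

## 1. Introduction

Suppose that $n$ hypotheses are tested with discrete $p$-values whose null distribution functions $F_1,\ldots,F_n$ are known, and let $G=F_1+\cdots+F_n$. Heyse (2011) proposed to use $G(x)$ in place of $nx$ in the step-up procedure of Benjamini and Hochberg (1995). We refer to this as the DBH procedure. Döhler (2016) proved that it controls the false discovery rate (FDR) under arbitrary dependence once its level is divided by $1+1/2+\cdots+1/n$. Even under independence some correction is needed: following Heller and Gur (2012), he gave examples with FDR $0.0506$ and $0.0510$ at level $0.05$. He left open how much worse things can get when $n$ is large and some hypotheses are false. The answer determines how far his correction can be relaxed for independent tests.

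Two upper bounds have since become available. The results of Döhler, Durand and Roquain (2018) give $\alpha/(1-\max_iF_i(c_n))$, where $c_n$ is the largest critical value. For sparse data $c_n$ may be close to one, so this bound is not uniform. Barber and Samworth (2025), in the following [BS], treat the larger class of compound $p$-values. They prove the uniform bound $1.93\alpha$ and give examples with FDR $7\alpha/6$ at arbitrarily small levels. Under the complete null hypothesis they place the worst case between $\alpha+\alpha^2/4$ and $\alpha+2\alpha^2$.

We show that inflation by a constant factor at small levels requires $p$-values that are very far from exact. For independent exact or mid-$p$-values the excess is of order $\alpha^2$, uniformly in $n$ and with no restriction on the size of the critical values. For exact tests and small $\alpha$ we find the worst case precisely. Section 2 presents the results and the extremal examples, and is followed by a discussion. The upper bounds are proved in the appendices.

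## 2. Theoretical results

Let $PV_1,\ldots,PV_n$ be the $p$-values and $I$ the set of true hypotheses. We assume the following throughout.

**Assumption 1.** The $p$-values are independent. Each $F_i$ has a finite support $\mathcal A_i\subset(0,1]$, and $PV_i\in\mathcal A_i$. For $i\in I$, the distribution function of $PV_i$ is $F_i$.

With $\mathcal A=\bigcup_i\mathcal A_i$, the DBH procedure is the step-up procedure with critical values
$$c_k=\max\{t\in\mathcal A\cup\{0\}:G(t)\le\alpha k\}.$$
We use this definition for all $k\ge0$. The tests are *exact* if $F_i(a)=a$ for all $a\in\mathcal A_i$, as for Fisher's test and the binomial test. More generally, we consider the following condition for $\kappa\ge1$.

**Assumption 2.** For all $i,j$ and all $a\in\mathcal A_i$ we have $F_j(a)\le\kappa F_i(a)$.

Exact tests satisfy it with $\kappa=1$. Mid-$p$-values satisfy it with $\kappa=2$, since $a\le F_i(a)\le2a$ on $\mathcal A_i$. Let $\mathrm{FDR}_\kappa(\alpha)$ be the supremum of the FDR of the DBH procedure over all $n$, all $I$ and all distributions satisfying both assumptions. Let $\mathrm{FDR}_{\rm ex}(\alpha)$ be the supremum over exact tests.

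**Proposition 1.** *There is an absolute constant $C$ such that, for all $\kappa\ge1$ and $0<\alpha\le1/2$,*
$$\tfrac1{100}\,\alpha\min(1,\kappa\alpha)\le\mathrm{FDR}_\kappa(\alpha)-\alpha\le C\alpha\min(1,\kappa\alpha).$$

**Proposition 2.** *There is an $\alpha_0>0$ such that $\mathrm{FDR}_{\rm ex}(\alpha)=\alpha+\alpha^2/12$ for all $0<\alpha\le\alpha_0$.*

*Comments.* For exact tests, every observed $p$-value below $t$ contributes at least its own size to $G(t)$, even if its hypothesis is false. False hypotheses therefore cannot move the rejection threshold without using up part of the error budget. The proofs show that this cost offsets almost all of their effect.

Heyse's original definition compares the largest $p$-value with $\alpha$ (see Döhler, 2016, Appendix 1). It agrees with ours whenever some $p$-value equals one. The examples below apply to both versions after adding a test with $PV\equiv1$.

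*Proof of the lower bounds.* We first optimise the two-test counterexample of Heller and Gur (2012). Take two true hypotheses with exact tests and supports
$$\{5\alpha/6,\ 7\alpha/6-\varepsilon,\ 1\},\qquad\{\alpha/6,\ 5\alpha/6+\varepsilon,\ 1\}.$$
For small $\varepsilon>0$ we have $c_1=5\alpha/6$ and $c_2=7\alpha/6-\varepsilon$. Hence
$$\mathrm{FDR}=\alpha-\frac{5\alpha^2}{36}+\Big(\frac\alpha3-\varepsilon\Big)\Big(\frac{2\alpha}3+\varepsilon\Big)\longrightarrow\alpha+\frac{\alpha^2}{12}.$$
This gives the lower bound in Proposition 2, and in Proposition 1 if $\kappa<4$ or $\alpha>1/3$.

Otherwise let $n=\min(\lfloor\kappa/4\rfloor+2,\lfloor1/\alpha\rfloor)\ge3$ and $y=4\alpha n/7$. Let $\mathcal A_1=\{\alpha,y,1\}$, let the other supports be $\{y,1\}$, and put
$$F_1(\alpha)=\alpha,\quad F_1(y)=y,\quad F_2(y)=\frac y2,\quad F_j(y)=\frac{y}{4(n-2)}\quad(j\ge3).$$
Assumption 2 holds, $c_1=\cdots=c_{n-1}=\alpha$ and $c_n=y$. With $I=\{1,2\}$ and $PV_j=y$ for $j\ge3$,
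$$\mathrm{FDR}=\alpha\Big(1-\frac y2\Big)+\frac{y^2}2\cdot\frac2n=\alpha+\frac{2n\alpha^2}{49}\ge\alpha+\frac{\alpha\min(1,\kappa\alpha)}{98}.\qquad\square$$

Solving $\alpha'+\alpha'^2/12=\alpha$ gives the best possible correction.

**Corollary 1.** *For $\alpha\le\alpha_0$, the largest nominal level at which the DBH procedure has FDR at most $\alpha$ for all independent exact tests is $\sqrt{36+12\alpha}-6$.*

When all hypotheses are true, explicit bounds are available at conventional levels.

**Proposition 3.** *Let $\alpha\le0.05$. Under the complete null hypothesis, the supremum of the FDR lies in*

*(a) $[\alpha+\alpha^2/12,\ \alpha+\alpha^2/12+2\alpha^3]$ for exact tests;*

*(b) $[\alpha+\alpha^2/2-\alpha^3,\ \alpha+\alpha^2/2+2\alpha^3]$ under Assumption 1 alone.*

*Comments.* The proof of (b) applies to all independent compound $p$-values. It identifies the second-order coefficient, which [BS] located in $[1/4,2]$.

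*Example.* At $\alpha=0.05$ the worst case lies in $[0.05020,0.05046]$ in (a) and in $[0.05112,0.05150]$ in (b). Döhler's value $0.0510$ is thus close to the worst case under the complete null hypothesis. Exact tests cannot produce either of his values in that setting.

## 3. Discussion

For independent exact or mid-$p$-values, the harmonic factor in the discrete Benjamini-Yekutieli procedure can be replaced by $1+O(\alpha)$, and this order cannot be improved. Independence matters here: [BS] show that for compound $p$-values a logarithmic factor is needed even under positive regression dependence.

We have not computed $C$ or $\alpha_0$, and the proof would give a very small $\alpha_0$. In particular, we do not prove that the equality in Proposition 2 holds at $\alpha=0.05$. True hypotheses whose $p$-values are stochastically strictly larger than $F_i$ are also not covered.

## References

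Barber, R. F. and R. J. Samworth (2025). False discovery rate control with compound p-values. arXiv:2507.21465.

Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. Roy. Statist. Soc. B 57*, 289–300.

Benjamini, Y. and D. Yekutieli (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist. 29*, 1165–1188.

Döhler, S. (2016). A discrete modification of the Benjamini-Yekutieli procedure. arXiv:1612.04838.

Döhler, S., G. Durand and E. Roquain (2018). New FDR bounds for discrete and heterogeneous tests. *Electron. J. Statist. 12*, 1867–1900.

Heller, R. and H. Gur (2012). False discovery rate controlling procedures for discrete tests. arXiv:1112.4627.

Heyse, J. F. (2011). A false discovery rate procedure for categorical data. In *Recent Advances in Biostatistics*, 43–58. World Scientific.

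## Appendix 1

### Preliminaries

We condition on the $p$-values of the false hypotheses ("false $p$-values") and treat them as constants. Let $S(t)$ count those in $[0,t]$. Sums over $i$ or $j$ run over $I$ unless stated otherwise. For each *stage* $v\ge0$ define
$$k_v=\max\{k\ge0:S(c_k)+v\ge k\},\qquad t_v=c_{k_v}.$$
By maximality, $k_v=S(t_v)+v$. With $h=\max_{1\le j\le n}F_j$, put
$$x_i(v)=F_i(t_v),\quad g_v=\sum_ix_i(v),\quad N_v=\sum_i1\{PV_i\le t_v\},\quad b_v=\frac1\kappa\sum_{j\notin I,\ PV_j\le t_v}h(PV_j).$$
For $v\ge1$ let $\psi_i(v)=x_i(v)/k_v$ and $\beta_v=b_v/k_v$. Let $\theta_v$ be the value of $h$ at the first point of $\mathcal A$ above $t_v$, or $1$ if there is none. Assumption 2 gives
$$g_v+b_v\le G(t_v)\le\alpha k_v.\tag{1}$$

Let $V,V^+,W$ be the largest stages with $N_v\ge v$, $N_v\ge v-1$, $N_v\ge v-2$, respectively. Then $N_V=V$ and $N_{V^+}=V^+-1$. The procedure rejects $k_V$ hypotheses, of which $V$ are true. Indeed, $k_V$ of the $p$-values are at most $c_{k_V}$. Conversely, if $R$ hypotheses are rejected and $v$ of them are true, then $R\le k_v$, so $N_v\ge v$ and $R\le k_V$.

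We use the leave-one-out method, as in Benjamini and Yekutieli (2001) and Döhler, Durand and Roquain (2018). Let $V_i,W_i$ be the values of $V^+,W$ when $PV_i$ is omitted from the counts. Then $V\le V_i\le V^+\le W_i\le W$, and
$$V^+=W_i\ \text{ if }PV_i\le t_{W_i},\qquad V^+=V_i\ \text{ otherwise.}\tag{2}$$
Hypothesis $i$ is rejected exactly when $PV_i\le t_{V_i}$, and then $V=V_i$. So for any set $\mathcal L$ of stages, the false discovery proportion satisfies
$$E[\mathrm{FDP};V\in\mathcal L]=\sum_iE[\psi_i(V_i);V_i\in\mathcal L].\tag{3}$$
We often use that a sum of independent indicators with mean $g$ has $r$th factorial moment at most $g^r$.

**Lemma 1.** *Let $v<u$. For $t\in\mathcal A\cap(t_v,t_u]$ and for $y\ge\theta_v$, respectively,*
$$G(t_u)-G(t)\le\alpha\big(u-v+S(t_u)-S(t)\big),\tag{4}$$
$$\sum_i(x_i(u)-y)_+\le\alpha(u-v+\kappa b_u/y).\tag{5}$$

*Proof.* If $G(t)\le\alpha k$ for $k=S(t)+v$, then $c_k\ge t$, so $k\le k_v$ and $t\le t_v$. Thus $G(t)>\alpha(S(t)+v)$, which gives (4). Inequality (5) is trivial if $t_u=t_v$. Otherwise apply (4) to the last support point $t\le t_u$ with $h(t)\le y$. Each false $p$-value in $(t,t_u]$ adds more than $y/\kappa$ to $b_u$. $\square$

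**Lemma 2.** *Let $Z=\sum_i\psi_i(V^+)1\{PV_i>t_{V^+}\}$, so that $Z\le\alpha-\beta_{V^+}$. If $\ell\ge0$ and $\theta_{\ell+1}\ge2\kappa\alpha$, then*
$$\mathrm{FDR}\le E[Z;V\le\ell]+E\Big[\alpha+\frac\alpha{k_V}-\frac{\beta_{V^+}}2;V>\ell\Big]+\sum_iE[\psi_i(V_i)x_i(W_i);V_i\le\ell].$$

*Proof.* By (2) and (3), $\mathrm{FDR}=EZ+\sum_iE[\psi_i(V_i)x_i(W_i)]$. The part of this sum with $V_i>\ell$ equals $E[Q/k_V;V>\ell]$, where $Q=\sum_ix_i(V^+)1\{PV_i\le t_V\}$.

There are $k_{V^+}-k_V-1$ true or false $p$-values in $(t_V,t_{V^+}]$. If $V>\ell$, each of them satisfies $F_j(PV_j)\ge h(PV_j)/\kappa\ge\alpha+h(PV_j)/(2\kappa)$. Hence
$$k_{V^+}Z+Q+\alpha(k_{V^+}-k_V-1)+b_{V^+}/2\le G(t_{V^+})\le\alpha k_{V^+}.$$
This yields $Z+Q/k_V\le\alpha+\alpha/k_V-\beta_{V^+}/2$. $\square$

**Lemma 3.** *For a finite set $B$ of stages, let $w=\min B$, $M=\max_{u\in B}(N_u-u)$ and $D_B=\sum_jx_j(w)1\{PV_j>t_{\max B}\}$. For every integer $r$,*
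$$E[D_B;M=r-1]\le E[N_w-g_w;M\ge r].$$

*Proof.* Let $M^j$ be the value of $M$ when $PV_j$ is replaced by zero. Then $E[N_w;M\ge r]=\sum_jx_j(w)P(M^j\ge r)$. Always $M^j\ge M$, and $M^j=M+1$ if $PV_j>t_{\max B}$. $\square$

### Upper bound in Proposition 1

Here $\lesssim$ hides absolute constants. Theorem 1 of [BS] states that the Benjamini-Hochberg procedure has FDR at most $1.93\alpha$ for independent $p_i$ with $\sum_{i\in I}P(p_i\le t)\le nt$ for all $t$. It applies to $p_i=G(PV_i)/n$. We may therefore assume that $\lambda=2\kappa\alpha$ is below a small absolute constant, and must show that $\mathrm{FDR}-\alpha\lesssim\alpha\lambda$.

Let $\ell$ be the number of stages $v\ge1$ with $\theta_v\le\lambda$. If $\ell=0$, Lemma 2 gives $\mathrm{FDR}\le\alpha+\alpha\,\mathrm{FDR}$, which suffices. Otherwise put
$$k=k_{\ell+1},\quad L=\alpha k,\quad\gamma_u=\min(1,g_u/L),\quad\varphi_u=\min(1,\sqrt{\lambda b_u}).$$

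*Step 1: reduction to jumps across $\ell$.* Let
$$\Lambda=\sum_i\psi_i(V_i)1\{V_i\le\ell<W_i,\ t_\ell<PV_i\le t_{W_i}\}.$$
As $x_i(\ell)\le\lambda$, the last sum in Lemma 2 is at most $\lambda E[\mathrm{FDP};V\le\ell]+E\Lambda$. All $i$ with $V_i\le\ell$ and $PV_i>t_\ell$ have the same $V_i$, so $\Lambda\le\alpha$. Also $\Lambda=0$ unless $V\le\ell<V^+$. On that event, writing $\gamma=\gamma_{V^+}$, we have $Z\le\alpha\gamma$ and
$$\Lambda+Z-\alpha+\gamma\beta_{V^+}\le\Lambda-(1-\gamma)(\alpha-Z)\le\Lambda-\alpha(1-\gamma)^2\le2\gamma\Lambda.$$
With $\Gamma=E[\gamma_{V^+}\beta_{V^+};V^+>\ell]$, Lemma 2 therefore gives
$$(1-\lambda)\mathrm{FDR}\le\alpha+2E[\gamma_{V^+}\Lambda]-\Gamma/2.\tag{6}$$
In the $i$th term of $E[\gamma_{V^+}\Lambda]$ we have $V^+=W_i$. Integrate out $PV_i$, and then insert the independent event $\{PV_i>t_\ell\}$, whose probability is at least $1-\lambda$. The weights $\psi_i(V_i)$ again sum to at most $\alpha$, so
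$$E[\gamma_{V^+}\Lambda]\lesssim\alpha E\big[\gamma_W\max_ix_i(W);V\le\ell<W\big].\tag{7}$$

*Step 2: the null masses at stage $W$.* For $u>\ell$, each false $p$-value in $(t_{\ell+1},t_u]$ adds at least $2\alpha$ to $b_u$. Since $t_{\ell+1}>t_\ell$, (1) and (4) give
$$k_u\le2(k+u-\ell),\qquad g_u-g_{\ell+1}\le\alpha(u-\ell)+b_u/2.$$
If $k_u>4k$, then $u>k_u/4>2$. Hence
$$P(k_W>4k)\le\sum_{u\ge3}\frac{(4\alpha u)^{u-2}}{(u-2)!}\lesssim\alpha.$$
Define
$$\xi=1+\max_u(N_u-2g_u)_++\max_{u>\ell}\big(N_u-N_{\ell+1}-2(g_u-g_{\ell+1})\big)_+.$$
Grouping the means into unit intervals shows that each maximum exceeds $x$ with probability at most $\sum_{a\ge0}e^{(e-1)(a+1)-2a-x}$. Thus $E\xi^2\lesssim1$.

Consider the event $\mathcal E=\{V\le\ell<W,\ k_W\le4k\}$. There $W-\ell\le2+N_W-N_{\ell+1}$, so $W-\ell\lesssim\xi+b_W$. Also $b_W,g_W\le4L$. Apply (5) with $v=\ell$ and $y=\lambda+\sqrt{\lambda b_W}$, and use $x_i(W)\le\min(1,4L)$. This gives
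$$\max_ix_i(W)\lesssim\lambda\xi+\varphi_W,\qquad\max_ix_i(W)\lesssim\xi\sqrt{\lambda L}.\tag{8}$$
Taking $y=1/64$ instead shows that the $x_i(W)$ exceeding $1/32$ have sum $\lesssim\alpha\xi+\lambda L$.

*Step 3: comparison with $\Gamma$.* For a small constant $\varepsilon\in(0,1)$ let $\eta_u=\varepsilon\varphi_u/(\lambda L)$ and $\pi_u=\eta_u\min(g_u,\sqrt{g_u})$. Divide the stages $u>\ell$ with $k_u\le4k$ and $\pi_u>0$ into blocks according to $\lfloor\log_2\pi_u\rfloor$. Within a block, $\varphi_u$ varies by a factor of at most 2, and $g_u$ by at most 4.

Let $B$ be a block with first stage $w$. Then $N_{\max B}\le8g_w+\xi$. Treating masses above and below $1/32$ separately, we find on $\mathcal E\cap\{W\in B\}$ that
$$g_w-D_B\le g_w/4+O(\lambda L+\xi^2\sqrt{\lambda L}).$$
Consequently $\varphi_W\gamma_W\lesssim\varphi_wD_B/L+\lambda\xi^2$ there. On this event $M\in\{-1,-2\}$, while $M\ge-1$ always implies $V^+\ge w$. By (7), (8) and Lemma 3,
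$$\frac{E[\gamma_{V^+}\Lambda]}\alpha\lesssim\lambda+\frac\lambda\varepsilon\sum_w\eta_wE(N_w-g_w-\eta_wg_w)_++\varepsilon E\sum_{w\le V^+}\frac{\varphi_w^2g_w}{\lambda L^2},\tag{9}$$
where $w$ runs over the first stages of the blocks.

Each term of the first sum is at most $2\pi_w$, since $E|N_w-g_w|\le\min(2g_w,\sqrt{g_w})$. If $\pi_w\ge2$, the term is also $\lesssim1/\pi_w$. For $g_w\ge1$ this follows from $E(N_w-g_w)^4\lesssim g_w^2$. For $g_w<1$ it follows from $(N_w-\pi_w)_+\lesssim N_w(N_w-1)(N_w-2)/\pi_w^2$. So the first sum is $\lesssim1$.

The second sum is at most a constant times its last term, because $\varphi_u^2g_u/\pi_u$ is non-decreasing. That term is always $\lesssim1$, and it is $\lesssim\gamma_{V^+}\beta_{V^+}/\alpha$ if $k_W\le4k$. Thus (9) gives $E[\gamma_{V^+}\Lambda]\lesssim\alpha\lambda/\varepsilon+\varepsilon\Gamma$. For small enough $\varepsilon$, (6) completes the proof. $\square$

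## Appendix 2

In this appendix the tests are exact. Thus $\kappa=1$, $\theta_v$ is the support point following $t_v$, and $b_v$ is the sum of the false $p$-values up to $t_v$.

### The first two stages

Let $O_j$ be the event that $PV_j$ is the only true $p$-value in $[0,t_2]$. Define
$$z_j=\psi_j(1)+\sum_{i\ne j}\psi_i(2)-\alpha,\qquad\Psi=\alpha^{-2}\sum_jx_j(2)z_j.$$
Considering the cases $N_2=0$, $N_2=1$ and $N_2\ge2$ shows that
$$\sum_i\psi_i(V_i)1\{V_i\le2\}\le\alpha+\sum_jz_j1_{O_j}.\tag{10}$$
Since $|z_j|\le\alpha$, we also have
$$\sum_jz_jP(O_j)\le\alpha^2\Psi+\alpha g_2^2.\tag{11}$$

**Lemma 4.** *We have $\Psi\le1/12$. If $\Psi>2/25$ and $\alpha\le1/2$, then $\mathrm{FDR}\le\alpha+\alpha^2/12$.*

*Proof.* Write $x_j=x_j(1)/\alpha$, $y_j=x_j(2)/\alpha$, $k=k_1$, $l=k_2=k+1+s$, $Y=\sum y_j$ and $\delta=l-Y$. We may assume that $t=x_1=\max x_j$ is positive, as otherwise $\Psi\le0$. By (1), $\sum x_j\le k$ and $\delta\ge st$. Hence
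$$\frac{z_j}\alpha=\frac{x_j}k-\frac{y_j+\delta}l\le\frac{x_j}l\Big(\frac{s+1}k-s\Big).\tag{12}$$
Let $J=\{j:y_j\ge t\}$ and $r=|J|$. By exactness, $y_j=x_j$ outside $J$. If $r=1$, then $\Psi\le y_1\sum(x_j/k-y_j/l)-\delta Y/l\le0$. So let $r\ge2$.

Put $\rho_j=y_j-t$ for $j\in J$, and let $\sigma=\sum_{j\notin J}y_j$ and $q=\sum_{j\notin J}y_j(t-y_j)$. Then
$$\sum y_jx_j\le tk-q+\sum_J\rho_jx_j,\qquad\sum y_j^2=tY-q+\sum_J\rho_j(t+\rho_j).$$

Suppose $k\ge2$. If $s\ge1$, then $\Psi\le0$ by (12). If $s=0$, put $\rho=\sum_J\rho_j$, so that $rt+\rho\le l$. Then
$$l\Psi\le\frac{t\rho}k-\frac{\rho^2}r\le\frac{l\rho(1-\rho)}{rk},$$
and $\Psi\le1/16$.

Suppose $k=1$. Using $lx_j\le2x_j+st$, $\delta-st\ge(2-Y)_+$ and $Y\ge2t$, we obtain
$$l\Psi\le-t|Y-2|-q+\sum_J\rho_j(2x_j-t-\rho_j).\tag{13}$$
The last sum is at most $\sum(2x_j-t)_+^2/4$. This is at most $t/4$ for $t\le1/2$, and at most $(t^2+(2-3t)_+^2)/4\le4/25$ for $1/2\le t\le4/5$. So $\Psi\le2/25$ if $t\le4/5$.

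Now let $t>4/5$. All other $x_j$ are below $1/5$, so only $j=1$ can contribute positively to (13), and it contributes at most $1/4$. If $r\ge3$ or $\rho_1>1$, then $\Psi\le0$. Otherwise take $J=\{1,2\}$. From $t\le(Y-\rho_1)/2$ and $q\ge3\sigma/5$ we get
$$l\Psi\le\tfrac16-\tfrac32\big(\rho_1-\tfrac13\big)^2-\tfrac35\sigma-\tfrac3{10}|Y-2|.$$
This proves $\Psi\le1/12$. Moreover, $\Psi>2/25$ forces $l=2$, $\rho_1>4/15$, $\sigma<1/90$ and $|Y-2|<1/45$. Hence $y_1>1$ and $2y_1+y_2>3$.

In that case no false $p$-value is at most $c_2=t_2$. With probability at least $1-\alpha\sigma$, no true $p$-value outside $J$ is either. On this event $R\ge3$ rejections are impossible, since they would imply
$$G(c_R)\ge\alpha\big(y_1+y_2+(R-2)y_1\big)>\alpha R.$$
Therefore $\mathrm{FDR}\le p+\alpha\sigma(1-p)$, where
$$p=\alpha(x_1+x_2)+\alpha^2(d_1d_2-x_1x_2),\qquad d_j=y_j-x_j.$$
Let $X=x_1+x_2+\sigma\le1$. If $d_1d_2\le x_1x_2$, then $\mathrm{FDR}\le\alpha$. Otherwise use $d_2\ge x_1-x_2\ge0$ and $d_1+d_2\le2-X$ to get
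$$d_1d_2-x_1x_2\le d_2\Big(2-X-\frac{3d_2}4\Big)-\frac{(x_1+x_2)^2}4\le\frac{(2-X)^2}3-\frac{(x_1+x_2)^2}4.$$
Since $(x_1+x_2)^2/4+\sigma(x_1+x_2)\ge X^2/4$, it follows that
$$\mathrm{FDR}\le\alpha X+\alpha^2\big((2-X)^2/3-X^2/4\big).$$
This is increasing in $X$ and equals $\alpha+\alpha^2/12$ at $X=1$. $\square$

### Upper bound in Proposition 2

Suppose that $\mathrm{FDR}>\alpha+\alpha^2/12$. We show that then
$$\mathrm{FDR}\le\alpha+\alpha^2\max(\Psi,0)+o(\alpha^2)\tag{14}$$
as $\alpha\to0$, uniformly in all other parameters. For small $\alpha$ this forces $\Psi>2/25$, contradicting Lemma 4. Put $m=\lceil\log^2\alpha\rceil$. The symbol $\lessapprox$ hides a constant times a fixed power of $m$.

### The case $\theta_1>2\alpha$

Write $k=k_1$ and $s_v=S(t_v)-S(t_1)$. By (1),
$$g_v\le\alpha(k+v-1-s_v).\tag{15}$$
Lemma 2 with $\ell=0$ gives $\mathrm{FDR}\le\alpha+\alpha/k$, so $k<12/\alpha$. If $k\le\alpha^{-1/3}$, then
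$$E[\mathrm{FDP};V\ge3]\le\sum_{v\ge3}\frac vk\frac{(v\alpha k)^v}{v!}=O(\alpha^{7/3}),$$
and (14) follows from (3), (10) and (11).

Let $k>\alpha^{-1/3}$. Since $g_v\le12+\alpha v$, we have $P(W>m)=O(\alpha^{10})$. Our assumption and (3) then give $\sum_iEx_i(V_i\wedge m)\ge\alpha k$. By (15),
$$\alpha s_m+\sum_iE[x_i(m)-x_i(V_i\wedge m)]\le\alpha m.\tag{16}$$
In particular $s_m\le m$, so (4) gives $\max_ix_i(m)\le\theta_1+2\alpha m$.

Put $\varepsilon=\alpha k^{1/3}$, and let $u\ge1$ be the first stage with $g_m-g_u\le\varepsilon$. We choose a reference test $*$ as follows.

- If $u=1$, it maximises $x_i(m)$.
- If $u>1$, (16) provides a test with $x_*(m)>x_*(u-1)$ and $P(V_*<u)\le mk^{-1/3}$. Since $P(V_*=1)\ge1-g_m-o(1)$, this case requires $k\ge1/(4\alpha)$.

By exactness, any mass that increases after stage 1 becomes at least $\theta_1$. Hence, for $u\le w\le m$,
$$x_*(w)-x_i(w)\ge-2\varepsilon\ \text{ for all }i,\qquad x_*(w)-x_i(w)\le2\varepsilon\ \text{ if }x_i(m)>x_i(u).\tag{17}$$
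With $\hat v=(v\vee u)\wedge m$, define
$$f_i(v)=\frac{x_i(\hat v)}{k+\hat v-1}+\frac{m\,x_i(m)}{k^2}1\{v<u\}.$$
Then $\psi_i(v)\le f_i(v)$ for $v\le m$, so $\mathrm{FDR}\le\sum_iEf_i(V_i)+o(\alpha^2)$. By (15) and the choice of $*$, also $\sum_iEf_i(V_*)\le\alpha+o(\alpha^2)$.

For $i\ne*$, let $v,w$ be the values of $V^+,W$ with both tests omitted. By (2),
$$Ef_i(V_i)-Ef_i(V_*)=E\big[(x_*(w)-x_i(w))(f_i(w)-f_i(v))\big].$$
The integrand vanishes for $w<u$, and the events $w>m$ contribute $o(\alpha^2)$ in total. Otherwise $f_i(w)-f_i(v)=a-a'$, with $0\le a\le(x_i(m)-x_i(u))/k$ and $0\le a'\le2mx_i(m)/k^2$. By (17), the sum over $i$ is at most
$$2\varepsilon(\varepsilon+4\alpha m)/k+o(\alpha^2)=o(\alpha^2).$$
This proves (14).

### The case $\theta_1\le2\alpha$

*Step 1: classification of the stages.* Put $L_u=\alpha k_u$ and $\omega_u=1+\sqrt{g_u}$. Let $\bar v+1$ be the first stage $u\ge3$ with
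$$k_u>\alpha^{-5}\quad\text{or}\quad b_u>\alpha^{-0.1}(1+\sqrt{L_u}).$$
A stage $3\le u\le\bar v$ is called

- *regular* if $g_u^2\ge\alpha^{0.9}(1+g_u)L_u$;
- *thin* if it is not regular and $L_u>\alpha^{-1/2}$;
- *negligible* otherwise.

Regular stages have $g_u\ge\alpha^{0.9}$. All regular and thin stages, and all stages beyond $\bar v$, have $k_u\ge\alpha^{-0.1}$.

A negligible stage has $g_u^2\le2\alpha^{0.9}L_u$. Group these stages dyadically by $k_u$. By the third factorial moment, a group with last stage $u$ contributes $O(g_u^3/k_u)=O(\alpha^{2.1})$ to the FDR. Their total contribution is therefore $o(\alpha^2)$.

Let $\mathcal L$ consist of $1$, $2$ and the regular and thin stages. By (3), $\mathrm{FDR}=ET+o(\alpha^2)$, where
$$T=\sum_i\psi_i(V_i)1\{V_i\in\mathcal L\}+\mathrm{FDP}\cdot1\{V>\bar v\}.$$
Let $U=V$ if $V>\bar v$, and $U=\max\{u\in\mathcal L:N_u\ge u-1\}$ otherwise. Note that $V_i\in\mathcal L$ implies $V_i\le U$.

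*Step 2: concentration.* Let $\psi_i^*=\max_{1\le v\le\bar v}\psi_i(v)$. Dyadic grouping by $k_v$ gives $\sum_i\psi_i^*\lessapprox\alpha$, so $T$ is bounded. Put
$$a_i(u)=\min(4\beta_u,\psi_i^*),\qquad\mu_u=\sum_ia_i(u)x_i(u).$$
By Bernstein's inequality and a union bound, the following hold on an event $\Omega$ of probability $1-O(\alpha^{10})$:

- $|N_u-g_u|\le m\omega_u$ whenever $k_u\le\alpha^{-5}$;
- $N_u\le g_u+k_u^{0.55}$ whenever $k_u>\alpha^{-5}$;
- $\sum_ia_i(u)1\{PV_i\le t_u\}\le2\mu_u+m\beta_u$ for $3\le u\le\bar v$.

On $\Omega\cap\{U\ge3\}$ we have $U/k_U\lessapprox\alpha^{0.1}$. The average $b_v/S(t_v)$ of the false $p$-values is non-decreasing in $v$, so on this event
$$\beta_U\ge\beta_v/2\qquad(1\le v\le U).\tag{18}$$
Suppose that $u\lessapprox\omega_u^2$ and that $J\subset I$ has $|J|\lessapprox\omega_u^2$. Then (5), with $v=1$ and $y=2\alpha+\sqrt{\alpha b_u}/\omega_u$, gives
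$$\sum_{i\in J}x_i(u)\lessapprox\alpha\omega_u^2+\omega_u\sqrt{\alpha b_u}.\tag{19}$$
Steps 3–5 prove that
$$E[T-\alpha;U\ge3]\le-(1-\alpha^{1/30})\Gamma+o(\alpha^2),\qquad\text{where now }\Gamma=E[\beta_U;\Omega,U\ge3].\tag{20}$$

*Step 3: the event $\Omega\cap\{V>\bar v\}$.* Here $T=N_V/k_V$. If $k_V>\alpha^{-5}$, then $T\le\alpha-\beta_V+\alpha^{2.25}$. Otherwise let $u=\bar v+1$. From $b_V\ge b_u$ and (18),
$$b_V\ge b_u\sqrt{k_V/(2k_u)}\ge\alpha^{-0.1}\omega_V/2.$$
Hence $T\le\alpha-(1-2m\alpha^{0.1})\beta_V$.

*Step 4: short jumps.* On $\Omega\cap\{U=u\}$ with $3\le u\le\bar v$, we have $T\le g_u/k_u+T_1+T_2$, where
$$T_1=\sum_{i:\ k_u/2\le k_{V_i}<k_u}(\psi_i(V_i)-\psi_i(u))_+,\qquad T_2=\sum_{i:\ k_{V_i}<k_u/2}\psi_i(V_i).$$
Every $i$ in these sums has $PV_i\le t_u$, and $u\le N_u+1\lessapprox\omega_u^2$.

For $v<u$ we have $x_i(v)(k_u-k_v)\le ux_i(u)+b_u$. So (19) yields
$$T_1\lessapprox\frac{\omega_u^2(b_u+\alpha\omega_u^2)}{k_u^2}\lessapprox\alpha^{0.1}\beta_u+\alpha^3+\frac\alpha{k_u^2}.$$
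Since $P(U\ge3,k_U\le K)\le(\alpha K)^2$ for every $K$, the expected contribution of $T_1$ is $\lessapprox\alpha^{0.1}\Gamma+\alpha^3$.

*Step 5: long jumps.* Call $3\le u\le\bar v$ *reachable* if some outcome in $\Omega\cap\{U=u\}$ has a stage $v=V_i$ with $k_v<k_u/2$. Then at least $k_u/4$ false $p$-values lie in $[\theta_v,t_u]$. Hence $\theta_v\le4\beta_u$ and $\psi_i(v)\le a_i(u)$. We claim that every reachable stage satisfies
$$\mu_u\lessapprox\alpha\beta_u\sqrt{k_u}.\tag{21}$$
Put $y=4\beta_u\sqrt{k_u}$. If $y\ge t_u$, then $\mu_u\le y\sum_j\psi_j^*$ suffices. Otherwise let $t$ be the last support point not exceeding $y$, and let $w$ be the first stage with $t_w\ge t$. Then $V_i<w\le u$, so $N_w\le w-1$ and
$$u-w\le N_u-N_w\le G(t_u)-G(t)+2m\omega_u.$$
By (4), $G(t_u)-G(t)\le\alpha(u-w+1+b_u/y)$. Together these give $G(t_u)-G(t)\lessapprox\alpha\sqrt{k_u}$. Now (21) follows from
$$\mu_u\le y\sum_j\psi_j^*+4\beta_u\big(G(t_u)-G(t)\big).$$

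If $u$ is thin, then $g_u\le L_u/4$ and $b_u\le2\alpha^{-0.1}\sqrt{L_u}$. Thus $\beta_u\le2\alpha^{1.15}$ and $\alpha\beta_u\sqrt{k_u}\le2\alpha^{1.4}$. By (21) and the definition of $\Omega$, we have $T_2\lessapprox\alpha^{1.15}$. Hence $g_u/k_u+T_2\le\alpha-\beta_u$.

For regular stages we use $g_u/k_u\le\alpha-\beta_u$ and bound $T_2$ in expectation. Stages with $b_u<\alpha^{10}$ contribute $o(\alpha^2)$. Divide the other reachable regular stages into $O(\log(1/\alpha))$ blocks, on each of which $k_u$, $g_u$ and $b_u$ vary by a factor of at most 2.

Fix a block $B$ with last stage $u$, and let $M$ be as in Lemma 3. Suppose that $U\in B$ and $i$ contributes to $T_2$. Then $PV_i\le t_u$ and $\psi_i(V_i)\le2a_i(u)$. Also $V_i<\min B$, so the value of $M$ with $PV_i$ omitted is $-2$. This last event is independent of $PV_i$ and implies $M\in\{-1,-2\}$. Therefore
$$E[T_2;\Omega,U\in B]\le2\mu_uP(M\in\{-1,-2\}).$$
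By regularity, the right side of (19) is $\lessapprox\alpha^{0.05}g_u$. So $D_B\ge g_u/4$ on $\Omega$, and Lemma 3 gives
$$P(M\in\{-1,-2\})\lessapprox\frac{\omega_u}{g_u}P(M\ge-1)+\alpha^4.$$
Here $\Omega^c$ is handled by the Cauchy-Schwarz inequality. Regularity also gives $\alpha\sqrt{k_u}\,\omega_u/g_u\le2\alpha^{0.05}$. Finally, $M\ge-1$ implies $U\ge\min B$. By (18) and (21), the block contributes $\lessapprox\alpha^{0.05}\Gamma+\alpha^4$. Summing over the blocks proves (20).

*Step 6: conclusion.* By (10) and (20),
$$\mathrm{FDR}\le\alpha+\sum_jz_jP(O_j,U\le2)-(1-\alpha^{1/30})\Gamma+o(\alpha^2).\tag{22}$$
Let $\bar y=\max_jx_j(2)$. Taking $y=2\alpha\sqrt{k_2}$ in (5) gives $\bar y\le4\alpha\sqrt{k_2}$. By (12),
$$\sum_jx_j(2)(z_j)_+\le\alpha\bar y/k_2\le4\alpha^2/\sqrt{k_2}.$$
So (14) holds if $k_2>m$, and also if no $z_j$ is positive.

In the remaining case $\bar y\le g_2\le\alpha m$. A positive $z_j$ implies $\alpha-g_2/k_2\le\bar y(1-1/k_2)$, and hence $z_i\ge-\bar y$ for all $i$. On $\Omega\cap\{U\ge3\}$, at least $k_U-U-k_2$ false $p$-values lie in $[\bar y,t_U]$. Thus $\beta_U\ge(1-\alpha^{1/30})\bar y$ there, and
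$$-(1-\alpha^{1/30})\Gamma\le\sum_jz_jP(O_j,U\ge3)+2\alpha^{1/30}\bar yg_2+o(\alpha^2).$$
Inserting this into (22) and using (11) proves (14), and with it Proposition 2. $\square$

## Appendix 3

### Proof of Proposition 3

Under the complete null hypothesis $k_v=v$ and $g_v\le\alpha v$. A rejection requires $N_1\ge1$, or $N_v-N_1\ge v$ for some $v\ge2$. Define $\Psi$ as in Appendix 2, and put $d_j=x_j(2)-x_j(1)$. Then
$$2\alpha^2\Psi=\sum_jx_j(1)^2-\sum_jd_j^2-(2\alpha-g_2)g_2.$$
The third Bonferroni inequality for $P(N_1\ge1)$, and factorial moments for the other events, give
$$\mathrm{FDR}\le g_1+2\alpha(\alpha-g_1)+\alpha^2\Psi+\frac{\alpha^3}6+\sum_{v\ge3}\frac{(\alpha v-g_1)^v}{v!}.$$
For fixed $\Psi$ and $\alpha\le0.05$, the right side is increasing in $g_1\in[0,\alpha]$. At $g_1=\alpha$ the series starts with $4\alpha^3/3$, and successive terms have ratio at most $27\alpha/8$. Hence $\mathrm{FDR}\le\alpha+\alpha^2\Psi+2\alpha^3$. We always have $\Psi\le1/2$, and Lemma 4 gives $\Psi\le1/12$ for exact tests.

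The lower bound in (a) is the first example of Section 2. For (b) we follow the pattern of Döhler's example. Give one test mass $\alpha$ at $\alpha$, give each of $n-1$ further tests mass $\alpha/(n-1)$ at $2\alpha$, and put all remaining mass at one. These $p$-values are stochastically larger than uniform. As $n\to\infty$, the FDR tends to
$$1-(1-\alpha^2)e^{-\alpha}\ge\alpha+\alpha^2/2-\alpha^3.\qquad\square$$
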